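\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\real}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\gap}{\mathcal G}
\newcommand{\PL}{\mathsf L}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Transport Q-Q Plots of Equal Distributions: A Counterexample with Convex Support and a Topological Threshold for a Class of Homogeneous Manifolds}
\author{Claude}
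\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal transport (OT) Q-Q plot compares two samples after matching both to one uniform sample from the unit ball. When the two distributions agree, the plot should approach the diagonal. We show that convex support does not guarantee this: in every dimension $d\ge2$, it fails for a bounded density whose support is a ball. We then study how much discontinuity of the quantile function the plot can tolerate. We consider the uniform distribution on a connected $D$-dimensional orbit of a compact rotation group. We assume that the discontinuities have codimension $k\ge2$, in a quantitative sense, and that the homotopy group of degree $k-1$ is nontrivial. If $2k>\max(4,D)$, the whole plot approaches the diagonal almost surely. If $2k<D$, the number of points at a fixed small distance or more from the diagonal is $n^{1-2k/D}$, up to logarithmic factors, with probability tending to one. The assumptions hold for products of spheres and for Stiefel and Grassmann manifolds. The case $2k=\max(4,D)$ is left open.
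\end{abstract}

{\it Keywords:} Q-Q plots; multivariate quantile; optimal transport; random matching; singular set; homogeneous manifold

\section{Introduction}

A Q-Q plot is read point by point, and a few points far from the diagonal are taken as a sign of outliers or of different distributions. It is therefore important to know when such points appear although the distributions are equal.

\citet{SKV} proposed a multivariate Q-Q plot based on optimal transport (OT). Their Theorem 3.2(i) states that, for two samples from one distribution with convex support, the plot concentrates on the diagonal almost surely, over every compact subset of the reference ball. The proof uses the uniform convergence of empirical OT quantiles. Such convergence is known on compact sets where the quantile function is continuous; see \citet{CGHH}, \citet{Hallin} and, in great generality, \citet{Segers}.

Much less is known at discontinuities. Their structure at the population level is studied in \citet{KM}, \citet{Martel} and \citet{MR}. Estimation rates for discontinuous maps, as in \citet{PDN}, are in mean square and do not decide whether a single plotted point leaves the diagonal. For potentials, \citet{GMS} obtained the rate $n^{-1/2}\vee n^{-2/d}$ up to logarithms. Their result is in $L^1$, is semi-discrete, and assumes a smooth, strongly convex population potential.

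In this paper, we show that convexity of the support is not sufficient for the plot to approach the diagonal, and that continuity of the quantile function is not necessary. The mechanism behind our main result is simple to describe. On a $D$-dimensional support with $D\ge5$, empirical potentials fluctuate by about $n^{-2/D}$. A reference point this close to a discontinuity may be sent to different sides by the two samples. If the discontinuities have codimension $k$, there are about $n^{1-2k/D}$ such points. The difficulty is to control the potential uniformly, and to prove that the two samples do disagree even though they share the reference sample.

Our contributions are as follows.
\begin{itemize}
\item[(i)] For every $d\ge2$, we construct a bounded density, with support the closed unit ball, for which the plot does not approach the diagonal (Theorem~\ref{thm:convex}). Thus Theorem 3.2(i) of \citet{SKV} needs a further assumption.
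\item[(ii)] For uniform distributions on connected orbits of compact rotation groups, we bound an empirical dual potential in the supremum norm. The rate is $n^{-2/D}$ up to logarithms when $D\ge5$ (Proposition~\ref{prop:osc}).
\item[(iii)] For orbits of type $k$ (Definition~\ref{def:type}), we prove that the plot approaches the diagonal if $2k>\max(4,D)$. If $2k<D$, we prove upper and lower bounds on the number of off-diagonal points that match up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item[(iv)] We apply this to standard sample spaces of directional statistics. For uniform data, the plot approaches the diagonal on $S^2\times S^3$ but not on $S^2\times S^5$. In $\real^p$, $p\ge4$, it does so for orthonormal pairs but not for orthonormal triples.
\end{itemize}

{\it Notation:} $\mu$ is the uniform distribution on the open unit ball $B^d$, $B(x,r)$ is an open Euclidean ball, and $K_0=\overline{B(0,1/2)}$. We write $\osc f=\sup f-\inf f$ and $\|\rho-\rho'\|_{TV}=\sup_J|\rho(J)-\rho'(J)|$. Constants $c,C>0$ do not depend on $n$, which is assumed large. An event is {\it overwhelming} if its probability is $1-O(n^{-A})$ for every $A$.

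\vspace{1ex}
{\it Structure of the paper:} Section~\ref{sec:back} collects definitions and known tools. Section~\ref{sec:convex} contains the example with convex support. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for orbits, and Section~\ref{sec:ex} gives examples.

\section{Background and preliminaries on Q-Q plots and potentials}\label{sec:back}

\subsection{Off-diagonal points}

Let $\calX^n,\calY^n,\calU^n$ be independent i.i.d.\ samples of size $n$ from $\nu,\nu,\mu$, taken as initial segments of infinite sequences. The empirical OT quantile $T_{\calX^n}$ is the bijection $T:\calU^n\to\calX^n$ that maximises $\sum_j\langle U_j,T(U_j)\rangle$. It is almost surely unique for the distributions considered here. The $i$-th panel of the OT Q-Q plot shows the $i$-th coordinate of $T_{\calY^n}(U_j)$ against that of $T_{\calX^n}(U_j)$. Set
\[
N_n(\eta,K)=\#\{j\le n:\ U_j\in K,\ \|T_{\calX^n}(U_j)-T_{\calY^n}(U_j)\|\ge\eta\}.
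\]
Each index counted gives a point at distance at least $\eta/\sqrt{2d}$ from the diagonal in some panel. We call the plot {\it consistent} at $\nu$ if, for all $\eta>0$ and all compact $K\subset B^d$, almost surely $N_n(\eta,K)=0$ for large $n$. This is the property in Theorem 3.2(i) of \citet{SKV}.

\subsection{Orbits and their potentials}

Except in Section~\ref{sec:convex}, $M$ is an orbit of a compact connected group $G\subset SO(d)$. It lies in the unit sphere and in no affine hyperplane, it has dimension $D\ge1$, and $\nu$ is its invariant probability measure. Since $M$ is connected and real analytic, hyperplanes are $\nu$-null. Put
\[
h(u)=\max_{x\in M}\langle u,x\rangle,\qquad \gap(u,x)=h(u)-\langle u,x\rangle .
\]
By equivariance, the OT quantile function of $\nu$ is $\nabla h$. It is discontinuous where the maximiser is not unique. Let
\[
S(t,\eta)=\{u\in B^d:\ \gap(u,x)\vee\gap(u,x')\le t\text{ for some }x,x'\in M\text{ with }\|x-x'\|\ge\eta\}.
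\]

\begin{definition}{\bf (Type of an orbit)}\label{def:type}
The orbit $M$ is of type $k\ge2$ if
\begin{enumerate}
\item[(A1)] for every $\eta>0$ there is $C_\eta$ such that $\mu(S(t,\eta))\le C_\eta t^k$ for all $t>0$;
\item[(A2)] the homotopy group $\pi_{k-1}(M)$ is nontrivial.
\end{enumerate}
\end{definition}

Let $\rho=\sum_jq_j\delta_{u_j}$ be a probability measure with finitely many distinct atoms $u_j\in B^d$, called {\it sites}. By Kantorovich duality there is a function $\psi(x)=\max_j(\langle u_j,x\rangle-\varphi_j)$ on $M$ whose {\it cells}
\[
C_j=\{x\in M:\ \psi(x)=\langle u_j,x\rangle-\varphi_j\}
\]
have masses $\nu(C_j)=q_j$. We call $\psi$ the {\it potential} of $\rho$. Its conjugate $\varphi(u)=\max_M(\langle u,\cdot\rangle-\psi)$ satisfies $\varphi(u_j)=\varphi_j$, and
\begin{equation}\label{eq:gap}
\langle u,x\rangle-\varphi(u)\ge\psi(x)-t\quad\Longrightarrow\quad\gap(u,x)\le\osc\psi+t .
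\end{equation}
Let $P_x$ be the projection on the tangent space at $x$. For $u\in B^d$, the function $\gap(u,\cdot)$ is nonnegative with bounded second derivatives, so
\begin{equation}\label{eq:tangent}
\|P_xu\|^2\le C\gap(u,x).
\end{equation}
In particular, $\psi$ is $C\sqrt{\osc\psi}$-Lipschitz.

When we compare two measures $\rho,\rho'$, we write $g=\psi'-\psi$ and choose the additive constants so that $g$ has median $0$. For almost every $x$, let $u(x)$ and $u'(x)$ be the sites of $\rho$ and $\rho'$ whose cells contain $x$. Put $a(x)=(\varphi-\varphi')(u(x))$ and $a'(x)=(\varphi-\varphi')(u'(x))$. The definition of the conjugates gives
\begin{equation}\label{eq:sandwich}
a\le g\le a',\qquad\text{and $a,a'$ have the laws of $\varphi-\varphi'$ under $\rho,\rho'$.}
\end{equation}
If $\rho=\rho'$, then $g=a$ takes finitely many values and so is constant. Hence the potential is unique up to a constant. By compactness, it depends continuously on the sites and masses.

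\subsection{Reduction to random weights}

The Dirichlet law below is due to \citet[Section 2.1]{Xu}. We include the counting proof for completeness. For the underlying bijection, see also \citet{BZ} and \citet{LS}.

\begin{lemma}\label{lem:dir}
Let $(\varphi_j)$ be an optimal dual vector for the transport between the uniform distributions on $\calU^n$ and on $\{X_1,\dots,X_{n-1}\}$, and let $C_1,\dots,C_n$ be its cells.
\begin{enumerate}[(i)]
\item For any value of $X_n$, every optimal matching sends each $U_j$ into $C_j$.
\item Given $\calU^n$, the vector $(\nu(C_j))_{j\le n}$ is uniform on the simplex.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be a nonempty proper set of indices. At least $|J|(n-1)/n$ of the $n-1$ points, hence at least $|J|$, lie in a cell indexed by $J$. Applying this to the complement, at most $|J|-1$ points lie only in cells indexed by $J$. By Hall's theorem, the points can be matched within cells to any $n-1$ of the sites. So all $n$ points can be matched within cells, and (i) follows by duality.

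For (ii), draw $r+n-1$ points. Each subset $I$ of size $n-1$ gives a vector $\varphi^I$. Almost surely each of the other $r$ points lies in exactly one cell; let $c^I$ be their cell counts. Suppose that $c^I=c^{I'}=c$ and that $\varphi^I-\varphi^{I'}$ is minimal on a proper set $J$. A point in a $\varphi^{I'}$-cell indexed by $J$ lies only in $\varphi^I$-cells indexed by $J$. Counting gives $c(J)+|J|\le c(J)+|J|-1$, which is absurd. So the cells agree. (With $r=0$, this also proves their uniqueness.) Then $I=I'$, since $I$ is the set of points that lie in at least two cells.

There are as many count vectors as subsets, so $I\mapsto c^I$ is a bijection. By exchangeability, $c^{\{1,\dots,n-1\}}$ is uniformly distributed. Divide by $r$ and let $r\to\infty$.
\end{proof}

A {\it configuration} is a finite set of sites with positive weights. Its potential and cells are those of the normalised measure. A {\it random configuration} has independent sites $U_j\sim\mu$ and independent standard exponential weights $E_j$. By Lemma~\ref{lem:dir}(ii), the sites and cells of that lemma have the same law as those of a random configuration with $n$ sites.

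\section{Convex support does not imply consistency}\label{sec:convex}

\begin{theorem}\label{thm:convex}
Let $d\ge2$. There is a distribution $\nu$ with a bounded density and support $\overline{B^d}$, whose OT quantile function is continuous except at the origin, such that for some $\eta>0$,
\[
\limsup_{n\to\infty}\pr\big(N_n(\eta,K_0)\ge1\big)=1 .
\]
In particular, almost surely $N_n(\eta,K_0)\ge1$ infinitely often.
\end{theorem}

\begin{proof}
{\it A family of distributions.} Write $u=(s,y)\in\real\times\real^{d-1}$. Let $b(y)=e^{-1/\|y\|}\sin(1/\|y\|)$, with $b(0)=0$, and let $\xi_1,\xi_2,\xi_3$ be independent standard normal variables. For a function $w\ge0$ with $\|w\|_{C^2}\le1$, put
\[
\zeta_w(u)=\E\max\{s+w(y)\xi_1,\ -s+w(y)\xi_2,\ b(y)+w(y)\xi_3\}.
\]
These functions are uniformly bounded, Lipschitz and semiconvex on $B^d$. Take a smooth $\chi\ge0$, supported in $B(0,1/2)$ and equal to $1$ on $B(0,1/3)$. For a small fixed $\theta>0$, all the functions
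\[
\phi_w(u)=\tfrac12\|u\|^2+\theta\chi(u)\zeta_w(u)
\]
are $\frac12$-strongly convex. So $F_w=\nabla\phi_w^*$ is $2$-Lipschitz, and it is the identity outside $K_0$. The distribution $\nu_w=\nabla\phi_w\sharp\mu$ therefore has a bounded density on $B^d$.

Suppose that $w$ vanishes exactly at $y=0$. For $u\ne0$, the maximum above is almost surely attained by only one term, so $\phi_w$ is $C^1$ off the origin. At the origin, its subdifferential is the segment $[-\theta e_1,\theta e_1]$. Every other point of $B^d$ is the value of $\nabla\phi_w$ at a continuity point. Hence $\nu_w$ has support $\overline{B^d}$.

{\it Failure when $w$ vanishes on an annulus.} Put $r_l=1/((2l+3/2)\pi)$ and, for $l\ge1$,
\[
V_l=\{r_l<\|y\|<r_{l-1},\ |s|<1/10\},\qquad A_l=\{u\in V_l:\ |s|\le b(y)\}.
\]
The set $A_l$ is compact with positive volume, and $V_l\subset B(0,1/3)$ is open. Suppose that $w=0$ for $\|y\|\le r_{l-1}$, and write $F=F_w$. On $V_l$ we have $\zeta_w=\max(|s|,b)$. If $X\sim\nu_w$, then $F(X)\sim\mu$. Moreover, the first coordinate of $X-F(X)$ is almost surely $0$ when $F(X)\in A_l$, and $\pm\theta$ when $F(X)\in V_l\setminus A_l$.

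We claim that, almost surely,
\begin{equation}\label{eq:ranks}
\max_{j\le n}\|F(T_{\calX^n}(U_j))-U_j\|\longrightarrow0 .
\end{equation}
The empirical plans converge weakly to the optimal plan \citep[Theorem 5.20]{Villani}. So any limit $(u,x)$ of matched pairs satisfies $\langle x-p,u-u'\rangle\ge0$ for all $u'\in\overline{B^d}$ and $p\in\partial\phi_w(u')$. Take $u'=(u+F(x))/2$. Strong convexity gives $\langle p-x,u'-F(x)\rangle\ge\frac12\|u'-F(x)\|^2$. The two inequalities force $u=F(x)$, which proves \eqref{eq:ranks}.

The numbers of points of $F(\calX^n)$ and $F(\calY^n)$ in $A_l$ are independent binomial variables. They differ with probability tending to one. In that case some $U_j$ has exactly one of its two partners in $F^{-1}(A_l)$. By \eqref{eq:ranks}, the other lies in $F^{-1}(V_l\setminus A_l)$, and $U_j\in K_0$. Thus the event
\[
\Omega_n=\{\text{some $U_j\in K_0$ has partners more than $\theta/2$ apart}\}
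\]
has probability tending to one.

{\it Choice of $w$.} Let $w_i\ge0$ have finite $C^2$ norm and be positive exactly for $\|y\|>r_i$. We define $w=\sum_{i\ge1}\epsilon_iw_i$ inductively. Given $w^{(l)}=\sum_{i<l}\epsilon_iw_i$, choose $n_l\ge l$ with $\pr(\Omega_{n_l})>1-1/l$ under $\nu_{w^{(l)}}$. If $w\to w^{(l)}$ uniformly, then $\nabla\phi_w$ converges almost everywhere. The coupled samples of size $n_l$ then converge, and their optimal matchings are eventually constant. So the same inequality holds whenever $\|w-w^{(l)}\|_\infty\le\tau_l$, for some $\tau_l>0$. Choose $\epsilon_l>0$ with $\epsilon_l\|w_l\|_{C^2}\le2^{-l}\min(1,\tau_1,\dots,\tau_l)$. The resulting $w$ vanishes exactly at $0$, and $\pr(\Omega_{n_l})\to1$ under $\nu_w$.
\end{proof}

\section{Upper bound on the number of off-diagonal points}\label{sec:upper}

We return to an orbit $M$. Fix a real number $m$ with $m\ge D$ and $m>4$, and put $\varrho=n^{-1/m}$. Constants may depend on $m$.

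\subsection{Stability of the potential}

The first lemma is deterministic. Its proof adapts the level-set method of De Giorgi and \citet{Stampacchia}.

\begin{lemma}\label{lem:stab}
Let $\ell,H>0$. Suppose that the potentials of $\rho$ and $\rho'$ have oscillation at most $\ell^2$, and that
\begin{equation}\label{eq:hyp}
\rho'(J)-\rho(J)\le H\sqrt{\rho(J)}+H^2\qquad\text{for all sets }J.
\end{equation}
Then, for every $t>0$,
\[
\nu(g>t)\le C\beta(t),\qquad \beta(t)=H^2+(H/t)^{\frac{2m}{m-4}}+(H\ell/t)^{\frac{2m}{m-2}} .
\]
\end{lemma}

\begin{proof}
Put $v(t)=\nu(g>t)$ and $\Theta=H\sqrt{v(t)}+H^2$. By \eqref{eq:sandwich} and \eqref{eq:hyp}, for $s\ge t$,
\begin{equation}\label{eq:flux}
\nu(g\le s<a')\le\nu(a'>s)-\nu(a>s)\le\Theta .
\end{equation}
Let $A$ belong to a fixed basis of the Lie algebra of $G$, and let $R=e^{rA}$. Put
\[
e_\pm=\psi(R^{\pm1}x)-\psi(x)-\langle u(x),R^{\pm1}x-x\rangle\ge0 .
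\]
Evaluating the maximum that defines $\varphi(u'(x))$ at $R^{\pm1}x$ gives
\[
a'-g\ge\langle u'(x)-u(x),R^{\pm1}x-x\rangle-e_\pm .
\]
The derivative of $g$ along $Ax$ is $\partial_Ag=\langle u'(x)-u(x),Ax\rangle$. If $r\le ct/\ell$, then $r|\partial_Ag|\le t$. Therefore
\begin{equation}\label{eq:point}
r|\partial_Ag|\le\min(a'-g,t)+(\psi\circ R+\psi\circ R^{-1}-2\psi)+Cr^2 .
\end{equation}

For $i\ge0$, let $I_i=[(1+2^{-i})t,(4-2^{-i})t]$ and $Y_i=\int_{\{g\in I_i\}}\|\nabla g\|\,d\nu$. Let $f$ be the piecewise linear function of $g$ that equals $1$ on $I_i$ and $0$ outside $I_{i+1}$. Integrating \eqref{eq:flux} over $s\in[t,5t]$ gives $\int f\min(a'-g,t)\,d\nu\le4t\Theta$. By invariance of $\nu$,
\[
\int f\,(\psi\circ R+\psi\circ R^{-1}-2\psi)\,d\nu=-\int(f\circ R-f)(\psi\circ R-\psi)\,d\nu\le Cr^2\ell\,2^iY_{i+1}/t .
\]
Integrate \eqref{eq:point} against $f$ and sum over $A$. Since the vectors $Ax$ span the tangent spaces,
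\[
Y_i\le C\big(t\Theta/r+rv(t)+r\ell\,2^iY_{i+1}/t\big).
\]
Take $r=c2^{-i}t/\lambda$ with $\lambda=\ell+\sqrt{tv(t)/\Theta}$ and $c$ small. Then $Y_i\le C(2^i\Theta\lambda+tv(t)/\lambda)+Y_{i+1}/4$. The sequence $(Y_i)$ is bounded, so iteration bounds $Y_0$. The coarea formula and the isoperimetric inequality on $M$ bound it from below, because $v\le1/2$. We obtain
\[
c\,t\,v(3t)^{1-1/m}\le Y_0\le C\big(\Theta\ell+\sqrt{\Theta\,t\,v(t)}\big).
\]

Let $\Lambda=1\vee\sup_tv(t)/\beta(t)$, which is finite. Then $\Theta\le2H\sqrt{\Lambda\beta(t)}$. Also $H\ell/t\le\beta(t)^{1/2-1/m}$ and $(H/t)^{1/2}\le\beta(t)^{1/4-1/m}$. Hence
\[
v(3t)^{1-1/m}\le C\Lambda^{3/4}\beta(t)^{1-1/m}\le C\Lambda^{3/4}\beta(3t)^{1-1/m}.
\]
So $\Lambda^{1-1/m}\le C\Lambda^{3/4}$. Since $m>4$, this gives $\Lambda\le C$.
\end{proof}

If $\|\rho-\rho'\|_{TV}\le\kappa$, then \eqref{eq:hyp} holds in both directions with $H=\sqrt\kappa$. Whenever it holds in both directions, and $\nu(Q)\ge c/n$, we have
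\begin{equation}\label{eq:avg}
\frac1{\nu(Q)}\int_Q|g|\,d\nu\le\int_0^4\min(1,Cn\beta(t))\,dt\le C\big(H\sqrt n\,\varrho(\varrho+\ell)+nH^2\big).
\end{equation}
Here we used that every potential has oscillation at most $2$.

\subsection{Uniform convergence of the potential}

\begin{proposition}\label{prop:osc}
For a random configuration with $n$ sites, the event $\osc\psi\le n^{-2/m}\log^5n$ is overwhelming.
\end{proposition}

\begin{proof}
Normalise $\int\psi\,d\nu=0$. Fix $x\in M$ and let $F$ be the average of $\psi$ over $B(x,\varrho)$. Then $|F|\le2$, and $\E F=0$ by symmetry.

Let $W=\sum E_j$. Replace $E_j$ by $E_j+\epsilon\sqrt{E_j}\,\xi_j$, where $\sum\xi_j^2=1$. The derivatives of the masses at $\epsilon=0$ satisfy $\sum\dot q_j^2/q_j\le1/W$. By Cauchy--Schwarz, \eqref{eq:hyp} holds in both directions with $H=2\epsilon/\sqrt W$ for small $\epsilon$. By \eqref{eq:avg}, $F$ is locally Lipschitz in the weights and
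\begin{equation}\label{eq:Gamma}
\Gamma:=\Big(\sum_jE_j(\partial_{E_j}F)^2\Big)^{1/2}\le C\sqrt{n/W}\,\varrho\big(\varrho+\sqrt{\osc\psi}\big).
\end{equation}

This gradient also controls the randomness of the sites, because a site of weight zero has no effect. For a standard exponential $E$, a bounded locally Lipschitz function $z$ and $s_0\le1/2$,
\begin{equation}\label{eq:hardy}
\E(z(E)-z(s_0))^2\le C\log(1/s_0)\,\E[Ez'(E)^2].
\end{equation}
Indeed, $\Var z(E)\le\E[Ez'(E)^2]$ by expansion in Laguerre polynomials, and Cauchy--Schwarz applies to $\E z(E)-z(s_0)=\int_{s_0}^\infty z'(s)e^{-s}ds-\int_0^{s_0}z'(s)(1-e^{-s})ds$.

Let $p\in[\log n,2\log n)$ be a power of two, and take $s_0=n^{-4p}$. Let $Z=F$ if $r=2$, and $Z=|F|^{r/2}$ if $4\le r\le p$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} gives $\Var Z\le\sum_j\E(Z-Z_j)^2$, where $Z_j$ is computed without site $j$. By \eqref{eq:avg}, deleting site $j$ when its weight is $s_0$ changes $F$ by at most $Cn\sqrt{s_0/(W-E_j)}$. Together with \eqref{eq:hardy}, this yields
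\[
\Var Z\le Cr^2\log^2n\ \E[|F|^{r-2}\Gamma^2]+n^{-2p}.
\]
We pass to moments as in \citet{AS}. For $r\ge4$, apply H\"older's inequality and, if $\|F\|_r\ge n^{-2}$, divide by $\|F\|_r^{r-2}$. In all cases,
\[
\|F\|_r^2\le\|F\|_{r/2}^2+Cr^2\log^2n\,\|\Gamma\|_p^2+n^{-4}.
\]
Sum over $r=4,8,\dots,p$, use $\|F\|_2^2=\Var F$, and insert \eqref{eq:Gamma}. Since $\|n/W\|_p\le C$,
\[
\|F\|_p\le C\log^2n\ \varrho\big(\varrho+\|\osc\psi\|_p^{1/2}\big).
\]
Finally, $\osc\psi\le2\max|F|+C\varrho\sqrt{\osc\psi}$, where the maximum is over a $\varrho$-net of at most $Cn$ centres $x$. So $\|\osc\psi\|_p$ obeys the same bound as $\|F\|_p$, whence $\|\osc\psi\|_p\le C\varrho^2\log^4n$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $M$ satisfy (A1), and let $\eta>0$.
\begin{enumerate}[(i)]
\item If $2k>\max(4,D)$, then almost surely $N_n(\eta,B^d)=0$ for all large $n$.
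\item If $D\ge5$, then $N_n(\eta,B^d)\le n^{1-2k/D}\log^{5k+1}n$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_n=n^{-2/m}\log^5n$. Apply Lemma~\ref{lem:dir}, Proposition~\ref{prop:osc} and \eqref{eq:gap} to both samples. Almost surely, for large $n$, every index counted by $N_n(\eta,B^d)$ has $U_j\in S(\delta_n,\eta)$. Part (ii) follows from (A1) and Markov's inequality, with $m=D$.

For (i), choose $m<2k$, so that $\sum\delta_j^k<\infty$. Almost surely, for all large $j$, we have $U_j\notin S(\delta_j,\eta)$, and hence $U_j\notin S(\delta_n,\eta)$ for every $n\ge j$. Each of the remaining points eventually leaves $S(\delta_n,\eta)$, because $\bigcap_{t>0}S(t,\eta)$ is null.
\end{proof}

\section{Lower bound on the number of off-diagonal points}\label{sec:lower}

In this section, $M$ is of type $k$ and $2k<D$. Thus $D\ge5$, and we take
\[
m=D,\qquad\varrho=n^{-1/D},\qquad\ell=\varrho\log^3n,\qquad\delta=\ell^2 .
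\]
The symbol $\PL$ denotes a power of $\log n$. It may change from line to line, and its exponent depends only on $M$ and on exponents fixed earlier.

We show that many cells have substantial parts far from each other. The topology of $M$ forces this at some positions of a site. The main task is to prove that it persists when the site moves by $\varrho^2/\PL$.

\subsection{Regular configurations}

For $R\ge1$, let $Z_x(R)=\{u\in B^d:\|P_xu\|\le R\ell\}$. Let $\mathbf H_x$ be the Laplacian at $x$ of the inclusion $M\to\real^d$. Since $M$ lies in the unit sphere, $P_xx=0$ and $\langle\mathbf H_x,x\rangle=-D$. We use three elementary facts.
\begin{enumerate}
\item[(G1)] If $u\in B^d$, $\gap(u,x')\le2\delta$ and $\|x'-x\|\le R\ell$, then $u\in Z_x(CR)$.
\item[(G2)] A subset of $Z_x(R)$ that meets each line parallel to $x$ in length at most $s$ has $\mu$-measure at most $Cs(R\ell)^D$.
\item[(G3)] If $\|v\|\le2$, $|\langle v,\mathbf H_x\rangle|\ge w$ and $r\le cw$, then for all $z\in\real$ and $t>0$,
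\[
\nu\{x'\in B(x,r):\ |\langle v,x'\rangle-z|\le t\}\le Cr^{D-1}\sqrt{t/w}.
\]
\end{enumerate}
The first follows from \eqref{eq:tangent} and the second from Fubini's theorem. For the third, use normal coordinates at $x$. Some pure second derivative of $\langle v,\cdot\rangle$ is at least $w/(2D)$ in absolute value throughout the ball. Each line in that direction meets the set in length at most $C\sqrt{t/w}$.

The {\it margin} of a site $u_j$ at $x$ is $\langle u_j,x\rangle-\varphi_j-\max_{i\ne j}(\langle u_i,x\rangle-\varphi_i)$. It is nonnegative exactly on the cell of $u_j$. A {\it probe} is a new site $u$ with a weight $e\in[1,2]$. Adding it to a configuration $\omega$ gives $\omega+u$, in which its margin is denoted by $\Phi_u$. We call $\omega$ {\it regular} if
\begin{enumerate}
\item[(R1)] its total weight is in $[n/2,2n]$ and each weight is at most $\log^2n$;
\item[(R2)] each $Z_x(R)$ contains at most $C_0R^D\log^{3D}n$ sites, where $C_0$ is a large constant;
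\item[(R3)] the potentials of $\omega$, and of $\omega+u$ for every probe, have oscillation at most $\delta$.
\end{enumerate}

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(i)]
\item For a random configuration with $n'$ sites, $|n'-n|\le\sqrt n$, regularity is overwhelming.
\item Let the potentials of $\rho,\rho'$ have oscillation at most $\delta$. Let $\|\rho-\rho'\|_{TV}\le\kappa=\PL/n$ and $t=\varrho^2/\PL$. Then $\nu(|g|\ge t)\le\PL/n$. If also $\rho'\le(1+\kappa)\rho$, then $g\le t$ everywhere.
\item For probes of equal weight, $|\Phi_u-\Phi_{u'}|\le2\|u-u'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Conditions (R1) and (R2) follow from Chernoff bounds, using an $\ell$-net of points $x$ and dyadic values of $R$. For (R3), note that a probe changes the measure by at most $4/n$ in total variation. Suppose the new oscillation $\lambda^2$ is more than twice the old one. Then $g$ is $C\lambda$-Lipschitz and $\sup|g|\ge\lambda^2/4$. So $|g|>\lambda^2/8$ on a set of mass at least $c\lambda^D$. Whichever term of Lemma~\ref{lem:stab} dominates, it follows that $\lambda^D\le C/n$. Now apply Proposition~\ref{prop:osc}.

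(ii) The first claim is Lemma~\ref{lem:stab} with $H=\sqrt\kappa$. For the second, \eqref{eq:hyp} holds with $H=\kappa$, so $\nu(g>t/2)\le\PL/n^2$. But if $g(x)>t$, then $g>t/2$ on $B(x,ct/\ell)$, which has mass at least $1/(\PL n)$.

(iii) Normalise the dual vectors so that they agree on the probe. Suppose that $\max_j(\varphi_j-\varphi_j')>\|u-u'\|$, and let $J$ be the set of maximisers. The union of the new cells of $J$ then contains a neighbourhood of the union of the old ones. Since $M$ is connected, it has larger mass, a contradiction. By symmetry, $|\varphi_j-\varphi_j'|\le\|u-u'\|$ for all $j$, and the claim follows.
\end{proof}

\subsection{The margin of a probe}

We first show that a probe has margin close to zero, or larger, only on a small set.

\begin{lemma}\label{lem:few}
There is $t_0=\varrho^2/\PL$ with the following property. Fix a probe $(u,e)$. Let $\calZ(\omega)$ be the set of $x$ such that $\Phi_u(x)\ge-t_0$ in $\omega^++u$, for some regular $\omega^+$ obtained from $\omega$ by adding at most one site. For a random configuration $\omega$ with $n$ or $n-1$ sites, $\E\,\nu(\calZ(\omega))\le\PL/n$, uniformly in the probe.
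\end{lemma}

\begin{proof}
Fix $x$. We modify $\omega$ near $x$ at a bounded cost in probability, and show that $x$ then falls in a small set determined by the modified configuration.

{\it The modification.} Let $O_x=\{v\in\real^d:\gap(v,x)\le2\delta\}$. This set is stable under adding positive multiples of $x$. Put $s=\log^{-3D-1}n$ and $R=\sqrt{6/s}$. Let $Z^*=Z_x(CR)$, with $C$ from (G1). Under (R2), there are at most $Q=C\log^{3D}n$ sites in $O_x$, and at most $Q^*=CR^D\log^{3D}n$ in $Z^*$. Put $w=s/Q^*$. Call a site $u_j\in O_x$ {\it defective} if one of the following holds:
\begin{itemize}
\item its weight is at most $s$;
\item $u_j-sx\notin O_x$;
\item $|\langle u_j-v,\mathbf H_x\rangle|\le w$, where $v$ is the probe or another site in $Z^*$.
\end{itemize}
By (G2), a random site added to a configuration satisfying (R2) is defective with probability at most $C\ell^D(s+Q^*w)\le1/(2n)$.

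Let $\omega$ have $n'$ sites and satisfy (R2), as it does when $x\in\calZ(\omega)$. Delete defective sites one at a time until none is left. Then multiply the remaining weights in $O_x$ by $1-1/Q$. Call the result $\omega'$. For every set $\mathcal E$ of configurations,
\begin{equation}\label{eq:switch}
\pr\big(\omega\text{ satisfies (R2)},\ \omega'\in\mathcal E\big)\le4\sum_{0\le i\le Q}2^{-i}\,\pr_{n'-i}(\mathcal E),
\end{equation}
where $\pr_r$ is the law of a random configuration with $r$ sites. Indeed, there are at most $n^i$ ordered lists of $i$ deleted indices. Reinserting them in reverse order costs a factor of at most $1/(2n)$ each. Rescaling the weights multiplies their density by at most $(1-1/Q)^{-Q}\le4$.

{\it Its effect.} Let $t_0=\varrho^2\log^{-A}n$. Suppose that $x\in\calZ(\omega)$, with $\omega^+$ as in the statement, and that $\omega'$ is regular. Let $\rho,\rho'$ be the measures of $\omega^++u$ and $\omega'+u$. The weight removed is at most $(Q+1)\log^2n$, so $\rho'\le(1+\PL/n)\rho$. Lemma~\ref{lem:reg}(ii) gives $g\le t_0$, and hence $\varphi'\ge\varphi-t_0$. We claim that, for $A$ large,
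\begin{equation}\label{eq:raise}
\varphi'(u_j)\ge\varphi(u_j)+2t_0\qquad\text{for every site $u_j\in O_x$ of $\omega'$.}
\end{equation}

For $x'$ in the $\rho$-cell $C_j$, we have $\langle u_j,x-x'\rangle\le\delta$ by \eqref{eq:gap}. Also $\langle u_j-sx,x-x'\rangle\ge-2\delta$, since $u_j$ is not defective. Subtracting gives $\frac s2\|x-x'\|^2\le3\delta$, so $C_j$ lies within $R\ell$ of $x$.

Suppose \eqref{eq:raise} fails for $j$. At a point of $C_j\setminus C'_j$, some other site $v$ of $\rho'$ then has $\langle v,\cdot\rangle-\varphi(v)$ within $3t_0$ of $\langle u_j,\cdot\rangle-\varphi(u_j)$. By \eqref{eq:gap} and (G1), $v\in Z^*$, so $|\langle u_j-v,\mathbf H_x\rangle|>w$. Now (G3) gives
\[
q_j-q_j'\le CQ^*(R\ell)^{D-1}\sqrt{t_0/w}.
\]
On the other hand, $q_j\ge s/(3n)$, and the rescaling gives $q_j-q_j'\ge s/(6Qn)$. The two bounds are incompatible for $A$ large. This proves \eqref{eq:raise} and fixes $t_0$.

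{\it Conclusion.} Put $f=\psi'-\langle u,\cdot\rangle$. If $x$ lies in the $\rho'$-cell of the probe, then $\{f\le f(x)\}$ is that cell, and its mass is at most $4/n$. Otherwise $x$ lies in the $\rho'$-cell of a site of $\omega'$ in $O_x$. Then \eqref{eq:raise} and $\Phi_u(x)\ge-t_0$ give
\[
f(x)\le\psi(x)-\langle u,x\rangle-2t_0\le-\varphi(u)-t_0 .
\]
Since $f\ge-\varphi(u)+g$ everywhere, $\{f\le f(x)\}\subset\{g\le-t_0\}$. By Lemma~\ref{lem:reg}(ii), in both cases $x$ belongs to
\[
\mathcal B(\omega')=\{x'\in M:\ \nu(f\le f(x'))\le\PL/n\}.
\]
This set depends only on $\omega'$ and the probe, and it has mass at most $\PL/n$. Apply \eqref{eq:switch} to the configurations that are irregular or have $x\in\mathcal B$, and integrate over $x$.
\end{proof}

\begin{lemma}\label{lem:band}
Let $\alpha,A'>0$. There is $t_1=\varrho^2/\PL\le t_0/4$ with the following property. Fix a probe $(u,e)$ with $u\in K_0$, and let $\omega$ be a random configuration with $n$ sites. With probability at least $1-\log^{-A'}n$,
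\begin{equation}\label{eq:band}
\nu(|\Phi_{u'}|\le t_1)\le\alpha/n\qquad\text{for all probes $(u',e)$ with }\|u'-u\|\le t_0/8 .
\end{equation}
\end{lemma}

\begin{proof}
We work on the event that $\omega$ is regular. Let $r=ct_0/\ell$, so that balls of radius $r$ have mass at least $1/(\PL n)$. Note that $\min(\Phi_u,0)=\langle u,\cdot\rangle-\varphi(u)-\psi$. If $\Phi_u(x)\ge-t_0/2$, this function is $C\ell$-Lipschitz on $B(x,\ell)$, by \eqref{eq:gap} and (G1). Hence $\Phi_u\ge-t_0$ on $B(x,r)$.

Take a maximal $2r$-separated subset $\{x_i\}$ of $\{\Phi_u\ge-t_0/2\}$. The balls $B(x_i,r)$ are disjoint and lie in $\calZ(\omega)$. By Lemma~\ref{lem:few} and Markov's inequality, there are at most $\PL$ of them, except with probability $\frac13\log^{-A'}n$.

Let $C_1$ be a large constant. Let $\calZ_w$ be the set of $x$ with $\Phi_u(x)\ge-t_0$ for which some $U_j\in Z_x(2C_1)$ has $|\langle U_j-u,\mathbf H_x\rangle|\le2w$. Such an $x$ lies in $\calZ(\omega\setminus j)$, which is independent of $U_j$. So (G2) and Lemma~\ref{lem:few} give
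\[
\E[\nu(\calZ_w);\ \omega\text{ regular}]\le n\cdot Cw\ell^D\cdot\PL/n\le w\PL/n .
\]
Choose $w=1/\PL$ so that, except with probability $\frac13\log^{-A'}n$, the set $\calZ_w$ contains no ball of radius $r$. Since $r=o(\ell)$ and $r=o(w)$, it follows that
\[
|\langle U_j-u,\mathbf H_{x_i}\rangle|\ge w\qquad\text{whenever }U_j\in Z_{x_i}(C_1).
\]
The same holds for $u'$, with $w/2$ in place of $w$.

Now let $|\Phi_{u'}(x)|\le t_1$. By Lemma~\ref{lem:reg}(iii), $\Phi_u(x)\ge-t_0/2$, so $x$ is within $2r$ of some $x_i$. The site $U_j$ that attains the maximum in the definition of $\Phi_{u'}(x)$ lies in $Z_{x_i}(C_1)$, by \eqref{eq:gap} and (G1). There are at most $\PL$ such pairs $(i,j)$. By (G3),
\[
\nu(|\Phi_{u'}|\le t_1)\le\PL\,r^{D-1}\sqrt{t_1/w},
\]
which is at most $\alpha/n$ for a suitable $t_1=\varrho^2/\PL$.
\end{proof}

\subsection{Split cells and off-diagonal points}

Fix $\eta\le1/2$ such that the nearest point projection $\Pi$ on $M$ is continuous within distance $2\eta$ of $M$. Put $\alpha=\eta^2/12$. The {\it spread} of a set $V\subset M$ is
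\[
\spr(V)=\inf_{y\in M}\nu\big(V\setminus B(y,\eta)\big).
\]
Let $\Lambda(\omega)$ be the number of sites in $K_0$ whose cell has spread at least $\alpha/n$.

\begin{proposition}\label{prop:split}
For a random configuration $\omega$ with $n$ sites, $\Lambda(\omega)\ge n^{1-2k/D}/\PL$ with probability tending to one.
\end{proposition}

\begin{proof}
{\it Step 1: the topological obstruction.} By (A2), there is a smooth map $\sigma:S^{k-1}\to M$ that is not homotopic to a constant. Let
\[
\mathcal C=\{t\sigma(\xi):\ 0\le t\le1/4,\ \xi\in S^{k-1}\}.
\]
Let $\omega$ be regular and fix $e\in[1,2]$. Take $\|v\|\le\eta/10$ such that $v+\mathcal C$ contains no site, which holds for almost every $v$. The barycentre $b(u)$ of the cell of the probe is continuous in $u\in v+\mathcal C$.

If $u=v+\sigma(\xi)/4$ and $x$ lies in that cell, then
\[
\delta\ge\langle u,\sigma(\xi)-x\rangle\ge\tfrac18\|x-\sigma(\xi)\|^2-\|v\|\,\|x-\sigma(\xi)\| .
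\]
So the cell, and hence $b(u)$, lies within $\eta$ of $\sigma(\xi)$. If $b$ stayed within $2\eta$ of $M$ on all of $v+\mathcal C$, then $\Pi\circ b$ would contract $\sigma$. So there is $u\in v+\mathcal C$ with $b(u)$ at distance more than $2\eta$ from $M$.

A uniform point $X$ of this cell has $\E\|X-b(u)\|^2\ge4\eta^2$. For every $y\in M$, it follows that
\[
4\eta^2\le\E\|X-y\|^2\le\eta^2+4\,\pr(\|X-y\|\ge\eta).
\]
The cell has mass at least $1/(3n)$, so its spread is at least $3\alpha/n$. In particular $u\in S(\delta,\eta)$, by \eqref{eq:gap}.

{\it Step 2: the volume of favourable positions.} Cover $S(\delta,\eta)\cap B(0,1/3)$ by balls of radius $t_0/8$, centred at a maximal $t_0/8$-separated subset. They lie in $S(2\delta,\eta)$, so by (A1) there are at most $C\delta^kt_0^{-d}$ of them. Since $\mathcal C$ is a Lipschitz image of a $k$-dimensional ball,
\begin{equation}\label{eq:cone}
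\mathrm{vol}\{v:\ v+\mathcal C\text{ meets a given ball of radius }t\}\le Ct^{d-k}\qquad(t\le1).
\end{equation}
Apply Lemma~\ref{lem:band} with $A'$ such that $(\delta/t_0)^k\log^{-A'}n\to0$. Consider the $v$ for which $v+\mathcal C$ meets a ball of the cover where \eqref{eq:band} fails. Their expected volume tends to zero, uniformly in $e$. By Step 1, with probability tending to one, the set
\[
\Sigma=\{u\in B(0,1/3):\ \spr\{\Phi_u>t_1\}\ge2\alpha/n\}
\]
meets $v+\mathcal C$ for a set of $v$ of volume at least $c$.

Let $\gamma=t_1/4$. By \eqref{eq:cone}, $\Sigma$ then has a $2\gamma$-separated subset with at least $c\gamma^{k-d}$ points. So its $\gamma$-neighbourhood has volume at least $c\gamma^k$. By Lemma~\ref{lem:reg}(iii), with probability tending to one,
\begin{equation}\label{eq:vol}
\mu\{u\in K_0:\ \spr\{\Phi_u>2\gamma\}\ge2\alpha/n\}\ge c\gamma^k .
\end{equation}

{\it Step 3: from probes to sites.} The {\it core} of a site is the set where its margin exceeds $2\gamma$. Let $\Lambda'$ count the sites in $K_0$ whose core has spread at least $2\alpha/n$. For regular $\omega$ and any probe, we claim that
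\begin{equation}\label{eq:insert}
\Lambda'(\omega+u)\le\Lambda(\omega)+\PL .
\end{equation}
Let $\rho,\rho'$ be the measures of $\omega$ and $\omega+u$. Let $J$ consist of the probe and the sites with $|\varphi-\varphi'|>\gamma$. By \eqref{eq:sandwich},
\[
\rho(\varphi-\varphi'>\gamma)+\rho'(\varphi-\varphi'<-\gamma)\le\nu(|g|>\gamma).
\]
Since $\|\rho-\rho'\|_{TV}\le4/n$, Lemma~\ref{lem:reg}(ii) gives $\rho(J)+\rho'(J)\le\PL/n$. A point in the new core of a site outside $J$ cannot lie in the old cell of a different site outside $J$. So the new cores, which are disjoint, lie in the corresponding old cells up to a set of total mass $\PL/n$. This proves \eqref{eq:insert}.

Now add a random site to $\omega$, and evaluate $\Lambda'$ on the resulting $n+1$ sites. Its weight lies in $[1,2]$ with positive probability. For $\lambda>0$, exchangeability, \eqref{eq:vol} and \eqref{eq:insert} give
\begin{align*}
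\lambda+\PL\ \ge\ \E\big[\Lambda'\ind_{\{\Lambda'\le\lambda+\PL\}}\big]
&=(n+1)\,\pr\big(\text{the last site is counted},\ \Lambda'\le\lambda+\PL\big)\\
&\ge cn\gamma^k\big(\pr(\Lambda(\omega)\le\lambda)-o(1)\big).
\end{align*}
Take $\lambda=n\gamma^k/\log n$. Since $n\gamma^k\ge n^{1-2k/D}/\PL$ grows polynomially, $\pr(\Lambda(\omega)\le\lambda)\to0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M$ be of type $k$, with $2k<D$. There is $A>0$ such that, for every sufficiently small $\eta>0$,
\[
\pr\Big(n^{1-2k/D}\log^{-A}n\le N_n(\eta,K_0)\le N_n(\eta,B^d)\le n^{1-2k/D}\log^An\Big)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(ii). By monotonicity, it suffices to prove the lower bound for the $\eta$ fixed above.

Condition on $\calU^n$ and $\calY^n$, and put $\xi_j=T_{\calX^n}(U_j)$. The law of $(\xi_j)$ is $n!\,\nu^{\otimes n}$, restricted to the tuples for which the matching $U_j\mapsto\xi_j$ is optimal. So, given the other coordinates, $\xi_j$ is uniform on the set $V_j$ of values that keep this matching optimal.

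Let $C_j$ be the cells of Lemma~\ref{lem:dir}. Any matching within these cells is optimal, so $C_j\subset V_j$. By part (i) of that lemma, $V_j$ is contained in the cell of $U_j$ computed from the sample without $\xi_j$. This is one of $n^2$ cells, each of which has a Beta$(1,n-1)$ mass. Hence the event $\max_j\nu(V_j)\le n^{-1}\log^2n$ is overwhelming.

Write $N=N_n(\eta,K_0)$. Let $p_j$ be the conditional probability that $j$ is counted in $N$, given the other coordinates. For $U_j\in K_0$,
\[
p_j=\frac{\nu\big(V_j\setminus B(T_{\calY^n}(U_j),\eta)\big)}{\nu(V_j)}\ge\frac{\spr(C_j)}{\nu(V_j)} .
\]
By Proposition~\ref{prop:split}, $\sum_jp_j\ge\lambda_n:=n^{1-2k/D}/\PL$ with probability tending to one. Let $N_{-j}$ count the indices other than $j$; it does not depend on $\xi_j$. For $\lambda>0$,
\[
\lambda+1\ge\E\big[N\ind_{\{N\le\lambda+1\}}\big]=\sum_j\E\big[p_j\ind_{\{N_{-j}\le\lambda\}}\big]\ge\lambda_n\big(\pr(N\le\lambda)-o(1)\big).
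\]
Taking $\lambda=\lambda_n/\log n$ gives $\pr(N\le\lambda)\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

The manifolds below are rescaled to lie in the unit sphere, and carry their uniform distributions. In each case we check that
\begin{equation}\label{eq:growth}
\gap(u,x)\ge c\,\mathrm{dist}(u,\mathcal S)\,\|x-T(u)\|^2,
\end{equation}
where $T(u)$ is a maximiser of $\langle u,\cdot\rangle$ and $\mathcal S$ is a real algebraic set of codimension $k$. Then $S(t,\eta)$ lies within $Ct/\eta^2$ of $\mathcal S$. The $r$-neighbourhood of $\mathcal S$ in $B^d$ has volume $O(r^k)$ \citep{Wongkew}, so (A1) holds. In each case, $\pi_{k-1}$ is the first nontrivial homotopy group. The condition $2k>D$ therefore says that $\pi_i(M)=0$ for $1\le i\le D/2-1$.

\subsection{Example: Products of spheres}

Let $M=S^{a_1}\times\dots\times S^{a_r}$ with $1\le a_1\le\dots\le a_r$. Before rescaling,
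\[
\gap(u,x)=\frac12\sum_i\|u_i\|\,\big\|x_i-u_i/\|u_i\|\big\|^2 .
\]
So \eqref{eq:growth} holds with $\mathcal S=\bigcup_i\{u_i=0\}$. Here $k=a_1+1$ and $D=\sum a_i$.

The plot is consistent on $S^a$, $S^a\times S^a$ and $S^a\times S^{a+1}$ for $a\ge2$. It is inconsistent whenever $D\ge2a_1+3$. The number of off-diagonal points is $n^{1/7+o(1)}$ on $S^2\times S^5$, and $n^{1-4/r+o(1)}$ for $r\ge5$ independent uniform angles.

\subsection{Example: Orthonormal frames}

Let $M$ be the Stiefel manifold of $p\times q$ matrices with orthonormal columns, where $p>q$. If $u=TP$ is the polar decomposition, then before rescaling
\[
\gap(u,x)=\tfrac12\tr\big[(x-T)P(x-T)^\top\big]\ge\tfrac12\sigma_{\min}(u)\|x-T\|^2 .
\]
The least singular value is the distance to the matrices of rank less than $q$. So $k=p-q+1$, while $D=pq-q(q+1)/2$.

The plot is consistent for $q=2$ and $p\ge4$, and inconsistent for every $q\ge3$. For $q=3$, there are $n^{1/3+o(1)}$ off-diagonal points, whatever the value of $p\ge4$.

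\subsection{Example: Subspaces and planar shapes}

Represent the $q$-dimensional subspaces of $\real^p$ or $\mathbb C^p$, $0<q<p$, by their centred projection matrices, in the space of traceless self-adjoint matrices. If $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $u$, then before rescaling
\[
\gap(u,x)\ge\tfrac12(\lambda_q-\lambda_{q+1})\|x-T(u)\|^2 .
\]
So \eqref{eq:growth} holds with $\mathcal S$ the set of matrices that have a repeated eigenvalue. This gives $k=2$ and $D=q(p-q)$ in the real case, and $k=3$ and $D=2q(p-q)$ in the complex case.

The plot is consistent on $\mathbb{CP}^1$ and $\mathbb{CP}^2$, and inconsistent on $\mathbb{CP}^r$ for $r\ge4$. For uniformly distributed planar shapes, it is thus consistent with three or four landmarks and inconsistent with six or more.

\section{Conclusion}

Convexity of the support does not make the OT Q-Q plot consistent, even for a bounded density. Continuity of the quantile function is sufficient \citep{Segers}, but the examples above show that it is not necessary. For uniform distributions on orbits of type $k$, the plot is consistent when $2k>\max(4,D)$. When $2k<D$, it contains a polynomially growing number of points that look like outliers, although the two distributions are equal.

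Two questions remain. In the borderline case $2k=\max(4,D)$, the proof of Theorem~\ref{thm:upper} gives at most $n^{o(1)}$ off-diagonal points in probability, but does not decide consistency. Also, Proposition~\ref{prop:osc} uses symmetry to remove the bias of the potential, so our proofs do not cover non-uniform densities on these manifolds.

\begin{thebibliography}{99}

\bibitem[Aida and Stroock(1994)]{AS}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1:75--86, 1994.

\bibitem[Bernstein and Zelevinsky(1993)]{BZ}
D.~Bernstein and A.~Zelevinsky. Combinatorics of maximal minors. \emph{Journal of Algebraic Combinatorics}, 2:111--121, 1993.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chernozhukov et~al.(2017)]{CGHH}
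V.~Chernozhukov, A.~Galichon, M.~Hallin, and M.~Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45:223--256, 2017.

\bibitem[Gonz\'alez-Sanz et~al.(2026)]{GMS}
A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.

\bibitem[Hallin et~al.(2021)]{Hallin}
M.~Hallin, E.~del Barrio, J.~Cuesta-Albertos, and C.~Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: A measure transportation approach. \emph{Annals of Statistics}, 49:1139--1165, 2021.

\bibitem[Kitagawa and McCann(2017)]{KM}
J.~Kitagawa and R.~McCann. Free discontinuities in optimal transport. arXiv:1708.04152, 2017.

\bibitem[Loho and Smith(2018)]{LS}
G.~Loho and B.~Smith. Matching fields and lattice points of simplices. arXiv:1804.01595, 2018.

\bibitem[Martel(2022)]{Martel}
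J.~H. Martel. Topology of singularities of optimal semicouplings. arXiv:2201.12817, 2022.

\bibitem[McCann and Rakshit(2026)]{MR}
R.~McCann and A.~Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950, 2026.

\bibitem[Pooladian et~al.(2023)]{PDN}
A.-A. Pooladian, V.~Divol, and J.~Niles-Weed. Minimax estimation of discontinuous optimal transport maps: The semi-discrete case. \emph{International Conference on Machine Learning}, 2023.

\bibitem[Segers(2022)]{Segers}
J.~Segers. Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508, 2022.

\bibitem[Singha et~al.(2024)]{SKV}
S.~Singha, M.~Kratz, and S.~Vadlamani. Comparing multivariate distributions: A novel approach using optimal transport-based plots. arXiv:2404.19700, 2024.

\bibitem[Stampacchia(1965)]{Stampacchia}
G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Annales de l'Institut Fourier}, 15:189--257, 1965.

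\bibitem[Villani(2009)]{Villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wongkew(1993)]{Wongkew}
R.~Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific Journal of Mathematics}, 159:177--184, 1993.

\bibitem[Xu(2026)]{Xu}
Y.~Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

\end{thebibliography}
\end{document}
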